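# How many tilts are needed to test the Aubin property in strictly convex multi-objective programming?

Claude

*Autonomous unpublished manuscript*

**Abstract**
An efficient solution is L-stable if the solution set has the Aubin property at that point when each objective is perturbed by its own linear term. For strictly convex problems, Rahimi and Soleimani-damaneh showed that L-stability implies metric regularity of the convex hull of the subdifferentials. We show that the converse fails for all $p\ge2$ objectives and $n\ge2$ variables, and we measure the failure. Suppose that metric regularity is required uniformly over the small tilts in a linear space $V$ of matrices. For finite strictly convex objectives on closed convex sets, and $2\le p\le n$, we determine all spaces $V$ for which this requirement characterizes L-stability. Their least dimension is $(p-1)\#n$, the least $d$ for which a nonsingular bilinear map $\mathbb R^{p-1}\times\mathbb R^n\to\mathbb R^d$ exists. For $n\ge2$ and $p\ge2n+2$ the least dimension is $(2n)\#n$, and for the intermediate values of $p$ we give two-sided bounds.

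**Keywords** Multi-objective programming · Aubin property · Tilt-stability · Metric regularity · Nonsingular bilinear maps

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53 · 15A63

## 1 Introduction

Tilt-stability, due to Poliquin and Rockafellar [14], is the Lipschitz dependence of a minimizer on a linear term added to the objective. For a closed convex function it is equivalent to metric regularity of the subdifferential, and also to uniform quadratic growth; see Aragón Artacho and Geoffroy [2] and Drusvyatskiy and Lewis [8]. For recent developments in the single-objective theory, see [5].

With $p$ objectives in $n$ variables there are two natural ways to tilt. Bianchi et al. [6] added one common linear term to all objectives and studied condition numbers of convex $\mathcal C^{1,1}$ problems. Rahimi and Soleimani-damaneh [15] tilted the objectives independently, by the rows of a $p\times n$ matrix. They called a solution *L-stable* if the strictly efficient solution map has the Aubin property there. Their Theorem 9 states that, for strictly convex objectives, L-stability implies metric regularity of
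$$\Phi(x)=\operatorname{conv}\bigcup_{i=1}^p\partial f_i(x).$$
This conclusion is precisely the Aubin property under common tilts. Generalized derivatives of efficient solution maps are studied in [4, 18]. We are not aware of any result on the converse of [15, Theorem 9] for $p\ge2$, or on which tilts are needed to detect a failure of L-stability.

Our purpose is to find how much must be added to that necessary condition to make it sufficient. We consider finite strictly convex objectives, possibly nonsmooth, on a closed convex set. A linear space $V$ of tilts is a *test space* if uniform metric regularity of $\Phi$ over the small tilts in $V$ always implies L-stability. The converse of [15, Theorem 9] would say that $\{0\}$ is a test space, while the definitions provide one of dimension $(p-1)n$.

The answer lies between these and depends on the arithmetic of $n$. For $2\le p\le n$ we prove that $V$ is a test space if and only if
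$$Vu+\mathbb R(1,\dots,1)=\mathbb R^p\quad\text{for every }u\ne0.$$
The least dimension is therefore the number $(p-1)\#n$ from the theory of nonsingular bilinear maps. For example, with nine objectives it is 16 for $n=16$ and 24 for $n=17$. For all $p,n\ge2$ it lies between $n$ and $3n-1$. We also compute it for $p\ge2n+2$. For $n<p\le2n+1$ we obtain only bounds.

The lower bounds come from explicit problems that are stable under a whole hyperplane of tilts without being L-stable. Their objectives are $\mathcal C^{1,\alpha}$ for every $\alpha<1$. When $p\le n$, the solution is an interior point with a unique, positive weight vector. For such solutions we show that $\mathcal C^{1,1}$ smoothness restores the converse.

Section 2 fixes the setting, and Sect. 3 collects the tools. Section 4 defines test spaces and proves a sufficient condition. Section 5 gives the counterexamples and computes the least dimension.

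## 2 Preliminaries

We use Euclidean norms for vectors and Frobenius norms for matrices. The closed unit ball of $\mathbb R^n$ is $\mathbb B_n$, and $\mathbb B(x;r)$ and $\mathbb B[x;r]$ are the open and closed balls about $x$. We write $[p]=\{1,\dots,p\}$, $\mathbf 1=(1,\dots,1)^T$, and $\Delta$ for the unit simplex in $\mathbb R^p$. The $i$-th row of a matrix $C$, viewed as a vector, is $C_i$. For a space $V$ of matrices, $Vu=\{Cu:C\in V\}$. Subdifferentials and normal cones $N(X;x)$ are those of convex analysis.

We call the problem
$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in X\tag{1}$$
*strictly convex* if $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and each $f_i$ is finite and strictly convex on an open convex set containing $X$. This is assumed throughout.

A point $x\in X$ is *strictly efficient* if no other $x'\in X$ has $f_i(x')\le f_i(x)$ for all $i$. For strictly convex problems this is the same as efficiency. It holds exactly when $x$ minimizes $\langle\lambda,f\rangle$ on $X$ for some $\lambda\in\Delta$ [9, Propositions 3.9 and 3.10]. We call such a $\lambda$ a *weight* of $x$.

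Fix an efficient solution $\bar x$. For $\delta>0$ put $X_\delta=X\cap\mathbb B[\bar x;\delta]$. For $C\in\mathbb R^{p\times n}$, let $M_\delta(C)$ be the set of strictly efficient solutions for $f(x)-Cx$ on $X_\delta$. These sets are nonempty and $\bar x\in M_\delta(0)$, so [15, Definition 6] takes the following form.

**Definition 1** The point $\bar x$ is *L-stable* if there are $\delta,\epsilon,L>0$ such that
$$M_\delta(C)\cap\mathbb B(\bar x;\epsilon)\subseteq M_\delta(D)+L\|C-D\|\mathbb B_n\quad\text{whenever }\|C\|,\|D\|<\epsilon.\tag{2}$$

For $x\in X$ let
$$\Phi_C(x)=\operatorname{conv}\bigcup_{i=1}^p\big(\partial f_i(x)-C_i\big)+N(X;x),\tag{3}$$
and let $\Phi_C(x)=\emptyset$ otherwise. Thus $\Phi_0$ is the mapping $\Phi$ of [15], where the indicator of $X$ is included in the objectives. The description of efficiency by weights gives
$$v\in\Phi_C(x)\iff x\in M_\delta(C+\mathbf 1v^T),\qquad\text{for }\|x-\bar x\|<\delta.\tag{4}$$

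## 3 Some tools from linear algebra and convex analysis

A bilinear map $b:\mathbb R^r\times\mathbb R^n\to\mathbb R^d$ is *nonsingular* if $b(\mu,u)\ne0$ whenever $\mu\ne0$ and $u\ne0$. The least possible $d$ is denoted by $r\#n$. We use three classical facts; see [17, Chapter 12].

- One has $n\le r\#n\le r+n-1$.
- If $\binom{r+n-2}{r-1}$ is odd, then $r\#n=r+n-1$ (Hopf and Stiefel; see [11]).
- One has $r\#n=n$ if and only if $r\le\rho(n)$ (Hurwitz, Radon, and Adams [1]). Here $\rho(n)=8a+2^c$ when $n$ is an odd multiple of $2^{4a+c}$ with $0\le c\le3$.

A linear space $\mathcal L$ of maps $T\to E$ is *transitive* if $\mathcal L\xi=E$ for all $\xi\ne0$; see [3, 7]. The next lemma adapts the maximal rank argument of [7, Proposition 5.1] so as to keep control of a kernel vector.

**Lemma 1** *Let $\mathcal L$ be a transitive space of linear maps $T\to E$, where $\dim E<\dim T<\infty$. Let $B_0:T\to E$ be linear, with $B_0\xi_0=0$ and $\xi_0\ne0$. Then every neighborhood of $(B_0,\xi_0)$ contains a pair $(B,\xi)$ such that $B\in B_0+\mathcal L$, $B\xi=0$, and $B$ is onto.*

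*Proof* Take an open neighborhood in which $\xi\neq0$. Among its pairs with $B\in B_0+\mathcal L$ and $B\xi=0$, choose one with $B$ of maximal rank. Suppose that $B$ is not onto. Then $Z=\ker B$ and $Y=E/B(T)$ satisfy $\dim Z>\dim Y\ge1$.

Each $K\in\mathcal L$ induces a map $\bar K:Z\to Y$. Fix a nonzero functional $\omega$ on $Y$. By transitivity, the functionals $\omega\circ\bar K$ have no common zero in $Z\setminus\{0\}$, so they span $Z^*$. Hence the maps $\bar K$ form a space of dimension greater than $\dim Y$, and some $K$ has $\bar K\ne0$ and $\bar K\xi=0$.

Write $K\xi=-B\xi'$ and $\xi_t=\xi+t\xi'$. Then $(B+tK)\xi_t=t^2K\xi'$. The evaluation maps $\mathcal L\to E$ at $\xi_t$ converge to a surjection as $t\to0$. So there are $K_t\in\mathcal L$ with $K_t=O(t^2)$ such that $B_t=B+tK+K_t$ annihilates $\xi_t$.

Choose $\xi''\in Z$ with $K\xi''\notin B(T)$. Since $B_t\to B$ and $t^{-1}B_t\xi''\to K\xi''$, the rank of $B_t$ exceeds that of $B$ for small $t\ne0$. This contradicts maximality. □

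We use Alexandrov's theorem in the following form [16, Theorems 13.2 and 13.51]. If $\varphi$ is finite and convex on $\mathbb R^m$, then for almost every $\hat w$ there is a symmetric positive semidefinite matrix $S$ with
$$\partial\varphi(w)\subseteq\nabla\varphi(\hat w)+S(w-\hat w)+o(\|w-\hat w\|)\mathbb B_m.\tag{5}$$
We call such a $\hat w$ an *Alexandrov point*.

Let $g_1,\dots,g_p$ be finite and convex on an open convex set containing $X_\delta$. Let $\ell$ bound the norms of their subgradients on $X_\delta$. For $z\in\mathbb R^n$ and $y\in\mathbb R^p$ put
$$\psi(x,y)=\max_i\,(g_i(x)-y_i),\qquad \varphi(z,y)=\min_{x\in X_\delta}\Big\{\psi(x,y)+\tfrac12\|x-z\|^2\Big\}.$$
The function $\varphi$ is finite and jointly convex. The minimizer $\pi(z,y)$ is unique and continuous, and $\nabla_z\varphi=z-\pi$. Both $\pi$ and $\nabla_z\varphi$ are nonexpansive in $z$.

By the subdifferential rules for maxima and partial minimization, $(v,-\lambda)\in\partial\varphi(z,y)$ if and only if $x=z-v$ belongs to $X_\delta$ and
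$$\lambda\in\Delta,\qquad v\in\sum_i\lambda_i\partial g_i(x)+N(X_\delta;x),\qquad g_i(x)-y_i=\psi(x,y)\ \text{ if }\lambda_i>0.\tag{6}$$
In that case $x=\pi(z,y)$.

**Lemma 2** *Let $(\hat z,\hat y)$ be an Alexandrov point of $\varphi$. Write $(\hat v,-\lambda)$ for the gradient, $S=(S_{ij})_{i,j=1,2}$ for the block matrix in (5), and $\hat x=\hat z-\hat v$. Put*
$$I=\{i:\lambda_i>0\},\qquad E=\{\nu\in\mathbb R^p:\langle\nu,\mathbf 1\rangle=0,\ \nu_j=0\text{ for }j\notin I\},$$
*and let $\Pi$ be the orthogonal projection onto $E$. There are a symmetric matrix $H$ with $0\preceq H\preceq S_{11}\preceq\mathrm{Id}$ and a linear map $A$ from $T=(\mathrm{Id}-H)\mathbb R^n$ onto $E$ with the following properties.*

*(i) $\|A\xi\|\le\ell\sqrt p\,\|\xi\|$ on $T$, and $\zeta-S_{11}\zeta\in\ker A$ for all $\zeta\in\mathbb R^n$.*

*(ii) Let $x_m\in X_\delta$, let $\lambda^m\in\Delta$ be supported in $I$, and let $v_m\in\sum_i\lambda^m_i\partial g_i(x_m)+N(X_\delta;x_m)$. Suppose that $0<\sigma_m\to0$ and*
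$$(x_m-\hat x,\ v_m-\hat v,\ \lambda^m-\lambda)/\sigma_m\to(\dot x,\dot v,\dot\lambda).$$
*Then*
$$\langle\xi,\dot v\rangle-\langle A\xi,\dot\lambda\rangle=\langle H\zeta,\dot x\rangle\qquad\text{for all }\zeta\in\mathbb R^n,\ \xi=\zeta-H\zeta.\tag{7}$$

*Proof* Nonexpansiveness of $\nabla_z\varphi$ gives $S_{11}\preceq\mathrm{Id}$. Since $S\succeq0$, we can write $S_{21}=-S_{22}R$ with $\operatorname{rge}R\subseteq\operatorname{rge}S_{22}$. The Schur complement $H=S_{11}-R^TS_{22}R$ satisfies $0\preceq H\preceq S_{11}$. Put $P=\mathrm{Id}-H$.

Given $(\dot z,\dot y)$, define $(\dot v,-\dot\lambda)=S(\dot z,\dot y)$ and $\dot x=\dot z-\dot v$. Then
$$\dot\lambda=S_{22}(R\dot z-\dot y),\qquad\dot v=H\dot z+R^T\dot\lambda,\qquad\dot x=P\dot z-R^T\dot\lambda.\tag{8}$$
By (5) and (6), the weights at $(\hat z,\hat y)+t(\dot z,\dot y)$ have the form $\lambda+t\dot\lambda+o(t)$ and lie in $\Delta$ for both signs of $t$. Hence $\dot\lambda\in E$, and in particular $\operatorname{rge}S_{22}\subseteq E$. For small $t$, all indices in $I$ attain the maximum in (6), at the point $\hat x+t\dot x+o(t)$. Taking one-sided directional derivatives gives
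$$\Pi\dot y=\Pi g'(\hat x;\dot x).\tag{9}$$

From $R^TS_{22}R\preceq P$ and $\operatorname{rge}R\subseteq\operatorname{rge}S_{22}$ we get $\ker P\subseteq\ker R$. Thus $R=AP$ for a linear map $A:T\to E$. Also $\operatorname{rge}R^T\subseteq T$, so every $\dot x$ in (8) lies in $T$.

Taking $\dot y=R\dot z$ in (9) shows that $A\xi=\Pi g'(\hat x;\xi)$ on $T$, which gives the bound in (i). Now (9) reads $A\dot x=\Pi\dot y$ for all $(\dot z,\dot y)$. So $A$ is onto, and the choice $\dot y=0$ completes (i).

For (ii), put $z_m=x_m+v_m$ and $y_m=\hat y+g(x_m)-g(\hat x)$. By (6), $(v_m,-\lambda^m)\in\partial\varphi(z_m,y_m)$. Along a subsequence $(y_m-\hat y)/\sigma_m$ converges. By (5), the limits satisfy (8) with $\dot z=\dot x+\dot v$. Hence $P\dot v-R^T\dot\lambda=H\dot x$, and pairing with $\zeta$ gives (7). □

## 4 Test spaces for L-stability

**Definition 2** Let $V$ be a linear subspace of $\mathbb R^{p\times n}$. An efficient solution $\bar x$ is *$V$-regular* if there are $\epsilon,L>0$ such that
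$$\Phi_C^{-1}(v)\cap\mathbb B(\bar x;\epsilon)\subseteq\Phi_C^{-1}(v')+L\|v-v'\|\mathbb B_n\tag{10}$$
whenever $C\in V$ and $\|C\|,\|v\|,\|v'\|<\epsilon$. We call $V$ a *test space* if every $V$-regular solution of every strictly convex problem (1) is L-stable. The least dimension of a test space is denoted by $\tau(p,n)$.

By (4), L-stability implies $V$-regularity for every $V$. For $V=\{0\}$, condition (10) is local metric regularity of $\Phi_0$ at $(\bar x,0)$ [13, Theorem 1.49], which is the conclusion of [15, Theorem 9].

If $0\in\Phi_C(x)$, then $\Phi_D(x)$ contains a vector of norm at most $\|C-D\|$. Hence $\mathbb R^{p\times n}$ is a test space. Since $\Phi_{C+\mathbf 1v^T}=\Phi_C-v$, so is every complement of the common tilts. This gives the elementary bound $\tau(p,n)\le(p-1)n$. The next theorem gives test spaces that are in general much smaller.

**Theorem 1** *Assume that $V$ satisfies the following condition.*

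*(T) If $u\ne0$, $\mu\ne0$, $\langle\mu,\mathbf 1\rangle=0$, and $\mu$ has at most $n$ negative entries, then $\langle\mu,Cu\rangle\ne0$ for some $C\in V$.*

*Let $\bar x$ be a $V$-regular solution of a strictly convex problem, and let $\delta>0$. Then there are $\kappa,\gamma>0$ such that*
$$\max_i\big\{f_i(x')-f_i(x)-\langle C_i,x'-x\rangle\big\}\ge\kappa\|x'-x\|^2\tag{11}$$
*for all $C\in\mathbb R^{p\times n}$ with $\|C\|<\gamma$, all $x\in M_\delta(C)\cap\mathbb B(\bar x;\gamma)$, and all $x'\in X_\delta$. Moreover, $\bar x$ is L-stable. In particular, $V$ is a test space.*

For $p=1$, (11) is the uniform quadratic growth of [2, 8].

*Proof* We first show that (11) implies L-stability. Take $C$ and $x$ as in (11), and any $D$. The strictly convex function $\max_i\{f_i(\cdot)-f_i(x)-\langle D_i,\cdot-x\rangle\}$ has a unique minimizer $x'$ on $X_\delta$, with nonpositive value. Uniqueness gives $x'\in M_\delta(D)$. By (11), $\kappa\|x'-x\|^2\le\|C-D\|\,\|x'-x\|$, so (2) holds.

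Now let $\epsilon,L$ be as in (10), and suppose that (11) fails. Then there are $C^k\to0$, $x^k\in M_\delta(C^k)$ with $x^k\to\bar x$, unit vectors $u^k$, and $r_k\in(0,2\delta]$ such that $x^k+r_ku^k\in X_\delta$ and
$$\max_i\{g_i(x^k+r_ku^k)-g_i(x^k)\}\le r_k^2/k^2,\qquad\text{where } g(x):=f(x)-C^kx.$$
We may assume $u^k\to\bar u$. We write $r,u,\theta$ for $r_k,u^k,1/k$, and suppress $k$ in the objects constructed from $g$. The bound $\ell$ can be taken independent of $k$.

*Step 1: a nearly flat Alexandrov point.* Put $y^0=g(x^k)$ and $z^1=x^k+\theta ru$. By efficiency, $\psi(\cdot,y^0)\ge0$ on $X_\delta$. Hence $\pi(x^k,y^0)=x^k$, and by convexity
$$\tfrac12\|\nabla_z\varphi(z^1,y^0)\|^2\le\varphi(z^1,y^0)\le\psi(z^1,y^0)\le\theta^3r^2.$$
By continuity, all $(z,y)$ sufficiently near $(x^k,y^0)$ satisfy $\|z-x^k\|\le\theta r$, $\|\pi(z,y)-x^k\|\le\theta r$, and
$$\langle\nabla_z\varphi(z+\theta ru,y)-\nabla_z\varphi(z,y),u\rangle<2\sqrt\theta\cdot\theta r.$$
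By Fubini's theorem, we can choose $(z,y)$ so that $(z+tu,y)$ is an Alexandrov point for almost every $t$. The left side above is the integral of $\langle S_{11}u,u\rangle$ over $t\in[0,\theta r]$. So there is an Alexandrov point at which, in the notation of Lemma 2,
$$\langle S_{11}u,u\rangle\le2\sqrt\theta,\qquad\|\hat x-x^k\|\le2\theta r,\qquad\|\hat v\|\le4\theta r.\tag{12}$$

Pass to a subsequence on which $I$ is constant. Since $0\preceq H\preceq S_{11}\preceq\mathrm{Id}$, both $Hu$ and $S_{11}u$ tend to zero. For large $k$, Lemma 2(i) shows that $u-S_{11}u$ is a nonzero element of $\ker A$. As $A$ is onto,
$$\dim T>\dim E=|I|-1,\qquad\text{and hence}\quad |I|\le n.$$

For every $j$ and every $\eta\in\partial g_j(\hat x)$,
$$r\langle\eta,u\rangle\le g_j(x^k+ru)-g_j(\hat x)+\langle\eta,\hat x-x^k\rangle\le\theta^2r^2+4\ell\theta r.$$
Put $\xi=u-Hu\in T$. The last inequality and Lemma 2(i) give, as $k\to\infty$,
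$$\xi\to\bar u,\qquad A\xi\to0,\qquad\max_j\max_{\eta\in\partial g_j(\hat x)}\langle\eta,\xi\rangle\le o(1).\tag{13}$$

*Step 2: replacing $C^k$ by a tilt in $V$.* Every vector in $E$ has at most $n$ negative entries. Hence (T) gives $\Pi Vu'=E$ for every $u'\ne0$.

If $I\ne[p]$, the subspace $V\bar u+\mathbb R\mathbf 1$ meets the relatively open cone
$$\{c\in\mathbb R^p:c_i=0\text{ for }i\in I,\ c_j>0\text{ for }j\notin I\}.$$
Otherwise, separation gives $\mu\ne0$ orthogonal to that subspace, with $\mu_j\ge0$ for $j\notin I$, contrary to (T). Thus there is $D^+\in V$, with $\|D^+\|<\epsilon/2$, such that $D^+\bar u$ is constant on $I$ and strictly larger outside $I$. If $I=[p]$, take $D^+=0$. In both cases $\Pi D^+\bar u=0$.

The maps $D'\mapsto\Pi D'\xi$ from $V$ to $E$ converge to a surjection. By (13), we can therefore solve
$$\Pi D'\xi=A\xi+\Pi(C^k-D^+)\xi$$
with $D'\in V$ and $D'\to0$. Put
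$$D=D^++D',\qquad Q=C^k-D,\qquad B=A+\Pi Q|_T,\qquad w=\hat v+Q^T\lambda.$$
Then $B\xi=0$. Fix $k$ large. By (12), (13) and the choice of $D^+$, we have $\|\hat x-\bar x\|<\min\{\epsilon,\delta\}$ and, with $\zeta=u$,
$$\begin{gathered}\|D\|<\epsilon,\qquad\|w\|<\epsilon,\qquad L\|H\zeta\|<\|\xi\|,\\ \max_{\eta\in\partial g_j(\hat x)}\langle\eta+Q_j-w,\xi\rangle<0\quad(j\notin I).\end{gathered}\tag{14}$$

The space $\mathcal L=\{\Pi D'|_T:D'\in V\}$ is transitive. By Lemma 1, after arbitrarily small changes of $D\in V$ and of $\zeta$, with $\xi=\zeta-H\zeta$, we may assume that $B\xi=0$ and that $B$ is onto $E$. Here $Q$, $B$ and $w$ are redefined accordingly. The strict inequalities (14) persist.

*Step 3: the contradiction.* By (6), $w\in\Phi_D(\hat x)$. Apply (10) with $v'=w+t_m\xi$, where $t_m\downarrow0$. We obtain $x_m$, $\lambda^m\in\Delta$, $\eta^m_i\in\partial g_i(x_m)$ and $q_m\in N(X;x_m)$ such that
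$$w+t_m\xi=\sum_i\lambda_i^m(\eta_i^m+Q_i)+q_m,\qquad\|x_m-\hat x\|\le Lt_m\|\xi\|.\tag{15}$$
Near $\hat x$, the normal cones of $X$ and $X_\delta$ agree. We may assume $\lambda^m\to\lambda^*$.

Both $\lambda$ and $\lambda^*$ are weights of $\hat x$ for the tilt $D+\mathbf 1w^T$, and the set of these weights is convex. If $\lambda^*\ne\lambda$, replace the sequence by $t_m=0$, $x_m=\hat x$ and $\lambda^m=\lambda+(\lambda^*-\lambda)/m$, with suitable $\eta_i^m$ and $q_m$. In either case (15) holds and
$$0<\sigma_m:=t_m+\|\lambda^m-\lambda\|\to0.$$
Along a subsequence,
$$(t_m,\ \lambda^m-\lambda,\ x_m-\hat x)/\sigma_m\to(\dot t,\nu,\dot x),\qquad\eta_j^m\to\eta_j\in\partial g_j(\hat x).$$
Here $\dot t\ge0$, $\dot t+\|\nu\|=1$, $\|\dot x\|\le L\dot t\|\xi\|$, and $\nu_j\ge0$ for $j\notin I$.

Let $\alpha_m=\sum_{i\in I}\lambda_i^m$, so that $\alpha_m\to1$. A subscript $I$ on a vector will mean that its other entries are set to zero. Put
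$$\tilde\lambda^m=\lambda_I^m/\alpha_m,\qquad v_m=\sum_i\tilde\lambda_i^m\eta_i^m+q_m/\alpha_m.$$
Then (15) becomes
$$\alpha_m(v_m+Q^T\tilde\lambda^m-w)=t_m\xi-\sum_{j\notin I}\lambda_j^m(\eta_j^m+Q_j-w).$$
Thus Lemma 2(ii) applies to $(x_m,v_m,\tilde\lambda^m)$, with
$$\dot\lambda=\nu_I+\Big(\sum_{j\notin I}\nu_j\Big)\lambda\in E,\qquad\dot v=\dot t\xi-Q^T\dot\lambda-\sum_{j\notin I}\nu_j(\eta_j+Q_j-w).$$
For every $\zeta'$ and $\xi'=\zeta'-H\zeta'$ it gives
$$\dot t\langle\xi,\xi'\rangle-\sum_{j\notin I}\nu_j\langle\eta_j+Q_j-w,\xi'\rangle-\langle B\xi',\dot\lambda\rangle=\langle H\zeta',\dot x\rangle.\tag{16}$$

Take $\zeta'=\zeta$. Then $B\xi=0$, and the right side is at most $L\|H\zeta\|\|\xi\|\dot t$. By (14), this forces $\dot t=0$ and $\nu_j=0$ for $j\notin I$. Consequently $\dot x=0$ and $\dot\lambda=\nu$. Now (16) says that $\nu\in E$ is orthogonal to $B(T)=E$. Hence $\nu=0$, contradicting $\dot t+\|\nu\|=1$. □

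**Example 1** Let $p=3$ and let $n$ be even. Choose an orthogonal matrix $J$ with $J^T=-J$, and let $V$ consist of the matrices with rows $0,c,Jc$, where $c\in\mathbb R^n$. Then
$$\langle\mu,Cu\rangle=\langle c,\mu_2u-\mu_3Ju\rangle.$$
Since $u$ and $Ju$ are independent for $u\ne0$, (T) holds. So $V$ is a test space of dimension $n$. Corollary 1 below shows that no test space of this dimension exists when $n\ge3$ is odd.

## 5 Nonsingular bilinear maps and the least dimension of a test space

We now construct problems whose instability cannot be seen within a prescribed hyperplane of tilts.

**Theorem 2** *Let $p,n\ge2$. Let $u\in\mathbb R^n$ and $\mu\in\mathbb R^p$ be nonzero, with $\langle\mu,\mathbf 1\rangle=0$. If $p>n$, assume also that $\mu$ has at most $n$ negative entries and at least one zero entry. Put*
$$W=\{C\in\mathbb R^{p\times n}:\langle\mu,Cu\rangle=0\}.$$
*There is a strictly convex problem on a ball centered at an efficient solution $\bar x=0$, with objectives of class $\mathcal C^{1,\alpha}$ for every $\alpha<1$, such that:*

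*(i) $\bar x$ is $W$-regular, and (2) holds for $C,D\in W$;*

*(ii) $\bar x$ is not L-stable;*

*(iii) if $p\le n$, then $\bar x$ has a unique weight, and all its entries are positive.*

*Proof* After an orthogonal change of variables and a scaling of $u$, assume $u=e_1$.

*Step 1: the objectives.* For $s\ge2$ define the symmetric matrix $G_s$ by
$$\tfrac12\langle G_sx,x\rangle=\frac{x_1^2}{s}+x_1x_2+s(x_2^2+\dots+x_n^2).$$
Its leading $2\times2$ block has determinant $3$ and trace at most $3s$, so $G_s\succeq s^{-1}\mathrm{Id}$. Near the origin put
$$s(r)=\log\log(1/r),\qquad h(x)=\tfrac12\langle G_{s(\|x\|)}x,x\rangle,\qquad h(0)=0.$$
Both $rs'(r)$ and $r^2s''(r)$ are $O(e^{-s(r)})$, and the first two derivatives of $G_s$ in $s$ are bounded. Hence, for $x\ne0$ and $s=s(\|x\|)$,
$$\nabla h(x)=G_sx+O(e^{-s}\|x\|),\qquad\nabla^2h(x)=G_s+O(e^{-s}).\tag{17}$$
So $h$ is $\mathcal C^1$ with $\nabla h(0)=0$, and its Hessian is positive definite on a small punctured ball. It is therefore strictly convex on that ball. For each $\alpha\in(0,1)$ we have $\|\nabla^2h(x)\|=O(\|x\|^{\alpha-1})$, and integration along segments gives $h\in\mathcal C^{1,\alpha}$. Let $X$ be a smaller closed ball about $0$.

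If $p\le n$, put $I=[p]$ and $J=\emptyset$. If $p>n$, fix $j_0$ with $\mu_{j_0}=0$. Choose $I\not\ni j_0$ with $2\le|I|\le n$ that contains every $i$ with $\mu_i<0$, and put $J=[p]\setminus(I\cup\{j_0\})$. Terms involving $j_0$ are omitted below when $p\le n$.

Choose $\bar\lambda\in\Delta$ with support $I$ that is not parallel to $\mu_I$. Since $|I|\le n$, there are vectors $a_i\in e_1^\perp$, $i\in I$, such that the map $\nu\mapsto\sum_{i\in I}\nu_ia_i$ on $\mathbb R^I$ has kernel $\mathbb R\bar\lambda$ and sends $\mu_I$ to $e_2$. Define
$$f_i(x)=h(x)+\langle a_i,x\rangle\ \ (i\in I),\qquad f_{j_0}(x)=h(x)+x_1,\qquad f_j(x)=h(x)+\tfrac12\|x\|^2\ \ (j\in J).$$
Then $\langle\bar\lambda,f\rangle=h$, so $0$ is efficient. Property (iii) follows from the choice of the kernel.

*Step 2: proof of (ii).* Given $\beta>0$, let $C_j=-\beta e_1$ for $j\in J$, and let the other rows be zero. Then $0\in M_\delta(C)$, with weight $\bar\lambda$. For $x=0$ and $x'=-re_1$ with $r>0$ small, the left side of (11) equals $r^2/s(r)=o(r^2)$. Since $\beta$ is arbitrary, (11) fails. Theorem 1, applied with $V=\mathbb R^{p\times n}$, shows that $0$ is not L-stable.

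*Step 3: normal directions for tilts in $W$.* Let $\epsilon>0$ be small. Take $C\in W$ and $\|C\|,\|v\|,\|x\|<\epsilon$, and put $d(x)=\operatorname{dist}(v,\Phi_C(x))$. Using the weight $\bar\lambda$, we see that $d(x)\to0$ uniformly as $\epsilon\to0$.

Suppose that $d=d(x)>0$. Write the nearest point as
$$v+d\xi=\sum_i\lambda_i(\nabla f_i(x)-C_i),\qquad\|\xi\|=1,\quad\lambda\in\Delta,$$
and let $\theta=\sum_{j\in J}\lambda_j$. We claim that
$$\|(G_s+\theta\,\mathrm{Id})\xi\|\ge\tfrac12\tag{18}$$
for $s=s(\|x\|)$ if $x\ne0$, and for all $s\ge s(\epsilon)$ if $x=0$. Since $G_s\succeq0$, the left side is at least $\max\{\theta,\|G_s\xi\|\}$. So we may assume $\theta<1/2$.

The vector $\sum_{i\in I}\lambda_ia_i+\lambda_{j_0}e_1$ tends to zero uniformly as $\epsilon\to0$. Hence $\lambda_{j_0}=o(1)$ and $\lambda_I=(1-\theta)\bar\lambda+o(1)$. Thus $\lambda_i>0$ for $i\in I$ when $\epsilon$ is small. By the projection property, the numbers
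$$b_i=\langle\nabla f_i(x)-C_i-v,\xi\rangle-d$$
are nonnegative and vanish on $I$. Therefore
$$0\le\langle\mu,b\rangle=\xi_2+\Big(\sum_{j\in J}\mu_j\Big)\langle x,\xi\rangle-\langle\mu,C\xi\rangle.$$
If $p>n$, we also have
$$0\le b_{j_0}-\langle\bar\lambda,b\rangle=\xi_1-\langle C_{j_0}-C^T\bar\lambda,\xi\rangle.$$
Put $\xi'=\xi-\xi_1e_1$ and $c=\sum_i|\mu_i|$. Because $C\in W$, we have $\langle\mu,C\xi\rangle=\langle\mu,C\xi'\rangle$. It follows that
$$\xi_1\ge-2\epsilon,\qquad\xi_2\ge-c\epsilon\|\xi'\|-c\|x\|.\tag{19}$$
If $p\le n$, then $\langle\mu,b\rangle=0$. In that case (19) holds for one of $\pm\xi$, which suffices for proving (18).

Suppose that $\|G_s\xi\|<1/2$. The projection of $G_s\xi$ onto $e_1^\perp$ is $\xi_1e_2+2s\xi'$, so $2s\|\xi'\|\le3/2$. As $s$ is large, $|\xi_1|\ge3/4$, and (19) gives $\xi_1\ge3/4$. Since $rs(r)\to0$, for small $\epsilon$ we get
$$(G_s\xi)_2=\xi_1+2s\xi_2\ge\tfrac34-\tfrac32c\epsilon-2cs\|x\|>\tfrac12.$$
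This contradiction proves (18).

*Step 4: proof of (i).* We use the standard passage from a descent estimate to an error bound; see [12]. For small $r>0$ put
$$x'=x-r\,\frac{(G_s+\theta\,\mathrm{Id})\xi}{\|(G_s+\theta\,\mathrm{Id})\xi\|},$$
where $s=s(\|x\|)$ if $x\ne0$, and $s=s(r)$ if $x=0$. Let
$$q=\sum_i\lambda_i\big(\nabla f_i(x')-\nabla f_i(x)\big)=\nabla h(x')-\nabla h(x)+\theta(x'-x).$$
Use (18), together with the second formula of (17) if $x\ne0$ and the first if $x=0$. For small $\epsilon$, this gives $\langle q,\xi\rangle\le-r/3$ for all sufficiently small $r$, and $\|q\|^2=o(r)$. Hence
$$d(x')\le\|d\xi+q\|\le d+\langle q,\xi\rangle+\frac{\|q\|^2}{2d}<d(x)-\tfrac14\|x'-x\|.\tag{20}$$

Now let $x^0$ satisfy $\|x^0\|+4d(x^0)<\epsilon$. A minimizer $x$ of $d(\cdot)+\frac14\|\cdot-x^0\|$ on $\mathbb B[0;\epsilon]$ satisfies $\|x-x^0\|\le4d(x^0)$. It is thus an interior point, and (20) forces $d(x)=0$.

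Finally, if $v^0\in\Phi_{C^0}(x^0)$, then $d(x^0)\le\|v-v^0\|+\|C-C^0\|$. So, when all these data are small, $\Phi_C^{-1}(v)$ contains a point within distance $4(\|v-v^0\|+\|C-C^0\|)$ of $x^0$. Together with (4), this proves (i). □

**Theorem 3** *Let $p,n\ge2$.*

*(i) If $p\le n$, then $V$ is a test space if and only if $Vu+\mathbb R\mathbf 1=\mathbb R^p$ for every $u\ne0$. Moreover,*
$$\tau(p,n)=(p-1)\#n.$$

*(ii) If $n<p\le2n+1$, then $(p-2)\#n\le\tau(p,n)\le(p-1)\#n$.*

*(iii) If $p\ge2n+2$, then $\tau(p,n)=(2n)\#n$.*

*Proof* For $p\le n$, the condition in (i) is (T), so it is sufficient by Theorem 1. If it fails, then $V$ lies in a hyperplane $W$ as in Theorem 2 and is not a test space.

For the lower bounds, put $k=p$ if $p\le n$, and $k=\min\{p-1,2n+1\}$ otherwise. Let $F$ be the $(k-1)$-dimensional space of vectors in $\mathbb R^p$ that have zero sum and are supported in $[k]$. For every nonzero $\mu\in F$, one of $\pm\mu$ satisfies the hypotheses of Theorem 2. Hence, if $C^1,\dots,C^d$ is a basis of a test space, the bilinear map
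$$F\times\mathbb R^n\to\mathbb R^d,\qquad(\mu,u)\mapsto\big(\langle\mu,C^1u\rangle,\dots,\langle\mu,C^du\rangle\big)$$
is nonsingular. Thus $d\ge(k-1)\#n$, which gives all three lower bounds.

For the upper bounds, put $r=\min\{p-1,2n\}$ and
$$m(\mu)=\sum_{i=1}^p\mu_i\,(i,i^2,\dots,i^r).$$
We claim that $m(\mu)\ne0$ for every $\mu$ as in (T). Otherwise $\sum_i\mu_iP(i)=0$ for all polynomials $P$ of degree at most $r$. If $r=p-1$, interpolation gives $\mu=0$.

If $r=2n$, we use the classical neighborliness argument for the moment curve [10]. The polynomial $P(t)=\prod_{j:\mu_j<0}(t-j)^2$ has degree at most $2n$, and it shows that $\mu$ has no positive entry. As the entries sum to zero, again $\mu=0$. This proves the claim.

Let $b:\mathbb R^r\times\mathbb R^n\to\mathbb R^d$ be nonsingular, with $d=r\#n$. Define $C^1,\dots,C^d$ by $\langle\mu,C^lu\rangle=b_l(m(\mu),u)$. Their span satisfies (T), so it is a test space by Theorem 1. □

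We have not determined $\tau(p,n)$ in case (ii) when the two bounds differ. The facts recalled in Sect. 3 give the following consequences.

**Corollary 1** *For all $p,n\ge2$ one has $n\le\tau(p,n)\le3n-1$. In particular, the converse of [15, Theorem 9] is false. If also $p\le n$, then:*

*(i) $\tau(p,n)=n$ if and only if $p\le\rho(n)+1$;*

*(ii) $\tau(p,n)=n+p-2$ whenever $\binom{n+p-3}{p-2}$ is odd.*

Thus, for $n\ge3$, $\tau(3,n)$ equals $n$ when $n$ is even and $n+1$ when $n$ is odd. Since $\rho(16)=9$ and $\binom{23}{7}$ is odd, $\tau(9,16)=16$ and $\tau(9,17)=24$.

Our last result shows that, when $p\le n$, the class $\mathcal C^{1,\alpha}$ in Theorem 2 cannot be replaced by $\mathcal C^{1,1}$ while keeping (i)–(iii).

**Theorem 4** *Let $\bar x\in\operatorname{int}X$ be an efficient solution of a strictly convex problem whose objectives have Lipschitz gradients near $\bar x$. Suppose that $\bar x$ has a unique weight and that all its entries are positive. Then $\bar x$ is L-stable if and only if $\Phi_0$ is locally metrically regular at $(\bar x,0)$.*

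*Proof* Only sufficiency needs proof, so assume (10) with $V=\{0\}$. The assumption on the weight makes $\nabla f_1(\bar x),\dots,\nabla f_p(\bar x)$ affinely independent. Put $\Psi(x,\lambda)=\sum_i\lambda_i\nabla f_i(x)$. As the gradients are Lipschitz, there is $c>0$ such that
$$\|\lambda-\lambda'\|\le c\big(\|\Psi(x,\lambda)-\Psi(x',\lambda')\|+\|x-x'\|\big)$$
for $x,x'$ near $\bar x$ and $\lambda,\lambda'\in\Delta$.

Let $D$ be small, and put $d(x)=\min_{\lambda\in\Delta}\|\Psi(x,\lambda)-D^T\lambda\|$. Suppose that $x$ is near $\bar x$, that $d(x)$ is small, and that $\lambda$ attains the minimum. By (10), there are $x'$ and $\lambda'\in\Delta$ with $\Psi(x',\lambda')=D^T\lambda$ and $\|x'-x\|\le Ld(x)$. Then
$$d(x')\le\|D\|\,\|\lambda-\lambda'\|\le c(1+L)\|D\|\,d(x)\le\tfrac12d(x).$$
Iterating this step gives a sequence that stays within $2Ld(x)$ of $x$ and converges to a zero of $d$. By (4), the limit belongs to $M_\delta(D)$. For $x\in M_\delta(C)$ near $\bar x$ we have $d(x)\le\|C-D\|$, so (2) follows. □
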